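\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Exact Delay-Time and Thermopower Distributions\\
at the Spectrum Edges of Cauchy and Wigner Scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the joint distribution of the scattering matrix $S$ and of the time-delay matrix $Q$ near the band edges of $N$ one-dimensional leads attached to a random scatterer of $M$ sites, in the orthogonal and unitary classes. For a Cauchy scatterer tuned to give a circular $S$, the result is exact for all $M\geq N$ and all Fermi energies in the band. It gives the whole edge-to-bulk crossover which Abbout, Fleury, Pichard and Muttalib observed numerically, and the exact error of their reduction to a minimal scatterer. We then consider Wigner matrices with subexponential entries whose limiting spectrum coincides with the band. For fixed $N$ and $M\to\infty$, at a distance of order $M^{-2/3}$ from the edge, we prove that $(S,Q)$ has a universal rescaled limit and express it explicitly in terms of Airy functions. The two crossovers have the same bulk limit, but differ at every finite rescaled distance from the edge. For two leads, as this distance vanishes, the rescaled low-temperature thermopower becomes deterministic for Wigner scatterers, while it fluctuates symmetrically for Cauchy scatterers.
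\end{abstract}
\maketitle

\section{Introduction}

The thermoelectric voltage of a phase coherent quantum dot changes sign at random when the dot is deformed~\cite{godijn}, so that a theory has to predict its distribution. For non-interacting electrons at low temperature, the thermopower is proportional to $d\ln T/dE$, where $T$ is the transmission at the Fermi energy $E_F$. It is thus a function of the $N\times N$ scattering matrix $S$ and of the symmetrized time-delay matrix
\begin{equation}
Q=-iS^{-1/2}\,\frac{\partial S}{\partial E}\,S^{-1/2},
\end{equation}
whose eigenvalues are the delay-times~\cite{smith} ($\hbar=1$).

In the wide band limit, this pair was described by Brouwer, Frahm and Beenakker~\cite{bfb}. For ideal contacts, $S$ belongs to the circular ensemble of Dyson index $\beta$ and $Q=\tau_HW^{-1}$. Here $\tau_H$ is the Heisenberg time, and $W>0$ is independent of $S$, with the Laguerre density
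\begin{equation}
p(W)\propto(\det W)^{\beta N/2}\,e^{-\beta\tr W/2}.
\label{laguerre}
\end{equation}
The bulk thermopower distribution follows~\cite{vlsb}. Non-ideal contacts are treated in Ref.~\onlinecite{gst}, and Ref.~\onlinecite{fs} is a recent review.

Abbout, Fleury, Pichard and Muttalib~\cite{afpm} asked what replaces this law near the band edges of the leads. They took $\beta=1$, $N=2$ and a Cauchy Hamiltonian of size $M$, tuned with $E_F$ to keep $S(E_F)$ circular. They showed that the distributions reduce at the edge to those of the scatterer with $M=2$, which they calculated. They also found numerically a crossover to the bulk, governed for large $M$ by a single parameter $\alpha$ related to the Tracy-Widom scale~\cite{tw}. Abbout~\cite{abbout} extended the solution of the minimal scatterer $M=N$ to other $N$ and $\beta$. Two questions remained: what is the law at finite $\alpha$, and does it describe a scatterer whose spectrum really has a Tracy-Widom edge?

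We answer both questions for $\beta=1,2$ and any fixed $N$. Theorem~\ref{th1} solves the Cauchy model at every size and energy. Theorem~\ref{th2} solves the Gaussian model for $M\geq2N$ and even $\beta N$. Theorem~\ref{th3} gives the explicit edge law, and proves it for Wigner matrices with subexponential entries. Theorem~\ref{th4} shows that the answer to the second question is negative for every finite $\alpha>0$.

Related edge limits occur in the study of spiked matrices, where they are defined through a stochastic operator~\cite{bv}, or through a random series over the Airy process, the Airy-Green function~\cite{bgs,bwz,ls}. Scattering requires the joint law of a matrix block of the resolvent and of its energy derivative, for which we know of no earlier formula at the edge. The closest explicit results are Fyodorov's level curvature distribution at the edge of the unitary ensemble~\cite{curv}, and his stationary admittance distribution for a multichannel wire with white-noise disorder~\cite{wire}. The latter concerns a different model, but contains a cubic exponential of the same form as our Eq.~(\ref{edge}). Our proofs use Hua's block integration~\cite{hua,brouwer}, a duality of Desrosiers~\cite{des}, and the Green function comparison method of Erd\H{o}s, Yau and Yin~\cite{eyy}.

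\section{Scattering with the exact lead self-energies}

The scatterer Hamiltonian $H$ is an $M\times M$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix. A semi-infinite chain is attached to each of its first $N$ sites. The hopping terms of the chains and of the contacts are equal to $1$. For $|E|<2$, each lead has the self-energy $\Sigma=E/2-i\Gamma$, with $\Gamma=\sqrt{1-E^2/4}$. Note that $|\Sigma|=1$.

Let us split $H$ into blocks of sizes $N$ and $n=M-N$, and define
\begin{equation}
V=(E-H_{22})^{-1}H_{21},\qquad Z=E-H_{11}-H_{12}V,\qquad R=(1+V^\dagger V)^{-1}.
\label{VZR}
\end{equation}
Then $\partial Z/\partial E=R^{-1}$, and the resolvent $G=(E-H)^{-1}$ has the blocks $G_{11}=Z^{-1}$ and $G_{21}=VZ^{-1}$. The usual expression~\cite{datta} $S=-1+2i\Gamma(Z-\Sigma)^{-1}$ becomes
\begin{equation}
S=\frac{1+iK}{1-iK}=e^{i\Theta},\qquad K=\frac{Z-E/2}{\Gamma}=\tan\frac\Theta2 ,
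\label{SK}
\end{equation}
the spectrum of $\Theta$ lying in $(-\pi,\pi)$. We put $S^{1/2}=e^{i\Theta/2}$ and $C=\cos(\Theta/2)$. Since $(1-iK)^{-1}=S^{1/2}C$, one has $Q=2C(\partial K/\partial E)C$. Using $d\Gamma/dE=-E/(4\Gamma)$, this gives
\begin{equation}
Q=Q_0(\Theta)+\frac2\Gamma\,CV^\dagger VC,\qquad
Q_0(\Theta)=\frac{1+\cos\Theta}{2\Gamma}+\frac{E\sin\Theta}{4\Gamma^2}.
\label{Q}
\end{equation}
The term $Q_0$ is the time-delay matrix of the minimal scatterer~\cite{afpm,abbout}.

From now on $E=E_F$. As in Ref.~\onlinecite{afpm}, we use
\begin{equation}
\tau_H=2M\Gamma,\qquad \alpha=M\Gamma^3/\pi,\qquad q=Q/\tau_H .
\end{equation}
For $N=2$, $T=|S_{12}|^2$ and the dimensionless thermopower is
\begin{equation}
\sigma=\frac1{\tau_H}\frac{d\ln T}{dE}=\sigma[S,q],\qquad
\sigma[S,q]\equiv-2\Im\frac{(S^{1/2}qS^{1/2})_{12}}{S_{12}}.
\label{sigma}
\end{equation}
We discuss only the upper edge, since $(H,E)\to(-H,-E)$ sends $(S,Q)$ to $(S^{-1},Q)$.

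All matrices are integrated with the Lebesgue measure of their independent real coordinates. We write $d_l=1+\beta(l-1)/2$, $d=d_N$ and $m=\beta N$, and we use the following standard facts~\cite{hua,forrester}.
\begin{itemize}
\item On self-adjoint $l\times l$ matrices, $Y\mapsto AYA^\dagger$ and $Y\mapsto Y^{-1}$ have the Jacobians $|\det A|^{2d_l}$ and $|\det Y|^{-2d_l}$. On $n\times N$ matrices, $V\mapsto AVB$ has the Jacobian $|\det A|^{\beta N}|\det B|^{\beta n}$.
\item For $N\times N$ matrices, $B>0$ and $a>d-1$,
\begin{equation}
\int_{Y>0}(\det Y)^{a-d}e^{-\tr BY}dY=\frac{\gamma(a)}{(\det B)^{a}},\qquad
\gamma(a)=\pi^{\beta N(N-1)/4}\prod_{j=0}^{N-1}\Big(a-1-\frac{\beta j}2\Big)!\,.
\label{wishart}
\end{equation}
If $n\geq N$, the image of $dV$ under $Y=V^\dagger V$ is $\pi^{\beta nN/2}\gamma(\beta n/2)^{-1}(\det Y)^{\beta n/2-d}dY$.
\item $S$ is circular if and only if $K$ has a density proportional to $\det(1+K^2)^{-d}$.
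\end{itemize}

\section{Cauchy scatterers of arbitrary size}

\begin{theorem}\label{th1}
Let $M\geq N\geq1$, $|E_F|<2$, and let $H$ have a density proportional to $\det[(H-E_F/2)^2+\Gamma^2]^{-d_M}$. At $E_F$, the pair $(S,Q)$ is distributed as
\begin{equation}
S=e^{i\Theta},\qquad Q=Q_0(\Theta)+2\Gamma\,W^{-1/2}\,\Xi^\dagger\Xi\,W^{-1/2}.
\label{cauchy}
\end{equation}
Here $\Theta$, $W$ and $\Xi$ are independent, $e^{i\Theta}$ is circular, $W$ has the density (\ref{laguerre}), and $\Xi$ is an $(M-N)\times N$ matrix of density proportional to $e^{-\beta\tr\Xi^\dagger\Xi/2}$.
\end{theorem}

For $M=N$, this is Eq.~(\ref{Q}) with the last fact above. Let $M>N$. The density of $E-H$ is proportional to $|\det(E-H-\Sigma)|^{-2d_M}$. Because $|\Sigma|=1$, inversion leaves this form unchanged, and $G$ has a density proportional to $|\det(G-\Sigma)|^{-2d_M}$.

Put $g=G_{11}=Z^{-1}$ and $U=VC/\Gamma$. Then $G_{21}=U\Lambda$, where $\Lambda=\Gamma C^{-1}g$ is a self-adjoint function of $g$ and
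\[
\Lambda^2=g^2(Z-\Sigma)(Z-\bar\Sigma)=(g-\Sigma)(g-\bar\Sigma).
\]
The Schur complement formula therefore gives
\begin{equation}
\det(G-\Sigma)=\det(g-\Sigma)\,\det\big[G_{22}-\Sigma-U(g-\bar\Sigma)U^\dagger\big].
\end{equation}
The matrix in brackets is a self-adjoint translate of $G_{22}$ plus $i\Gamma(1+UU^\dagger)$. After a translation and a congruence by $(1+UU^\dagger)^{1/2}$, the integral over $G_{22}$ yields a constant times $\det(1+U^\dagger U)^{d_n-2d_M}$. Moreover $dG_{21}=|\det(g-\Sigma)|^{\beta n}dU$. Hence
\begin{equation}
p(g,U)\propto|\det(g-\Sigma)|^{-2d}\;\det(1+U^\dagger U)^{-d_M-m/2}.
\end{equation}
Thus $U$ is independent of $g$, and inverting $g$ shows that $S$ is circular. By Eq.~(\ref{wishart}), the density of $\Xi W^{-1/2}$ at $U$ is proportional to
\[
\int_{W>0}(\det W)^{m/2+\beta n/2}e^{-\beta\tr W(1+U^\dagger U)/2}\,dW\propto\det(1+U^\dagger U)^{-d_M-m/2}.
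\]
So $U$ has the law of $\Xi W^{-1/2}$. Since Eq.~(\ref{Q}) reads $Q=Q_0+2\Gamma U^\dagger U$, the theorem is proved.

\section{Edge-to-bulk crossover of Cauchy scatterers}

Let us first measure the error of the reduction to $M=N$. The natural variable is $2\Gamma^2Q$, since the eigenvalues of $2\Gamma^2Q_0$ range over an interval of length $2$. Let $\operatorname{dist}$ be the Wasserstein distance, that is, the smallest mean trace norm of the difference over all couplings. For all $M\geq N$ and $|E_F|<2$,
\begin{equation}
\operatorname{dist}\big(2\Gamma^2Q,\,2\Gamma^2Q_0\big)=4\pi\alpha\Big(1-\frac NM\Big).
\label{distance}
\end{equation}
Indeed, the difference of the mean traces is a lower bound for every coupling. It is attained by (\ref{cauchy}), where $Q-Q_0\geq0$, and equals $4\Gamma^3n\av{\tr W^{-1}}$. Integrating the derivative of (\ref{laguerre}) in the direction of the identity matrix gives $\av{\tr W^{-1}}=1$, whence Eq.~(\ref{distance}).

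Next, let $M\to\infty$ and $E_F\to2$, with $N$ fixed and $\alpha$ tending to a limit in $(0,\infty)$. Since $\Xi^\dagger\Xi/M\to1$ and $\Gamma\to0$, Theorem~\ref{th1} shows that $(S,q)$ converges in law to
\begin{equation}
S=e^{i\Theta},\qquad q=W^{-1}+\frac{\sin\Theta}{4\pi\alpha},
\label{cross}
\end{equation}
with $S$ circular and $W$ an independent Laguerre matrix. For $N=2$, the identities $S\sin\Theta=(S^2-1)/(2i)$ and $(S^2)_{12}=S_{12}\tr S$ give the limiting thermopower
\begin{equation}
\sigma=\sigma[S,W^{-1}]+\frac{\Re\tr S}{4\pi\alpha}.
\label{crosssigma}
\end{equation}
The first term has the bulk distribution of Ref.~\onlinecite{vlsb}, without charging effects. For $\beta=1$, the second has the edge distribution of Ref.~\onlinecite{afpm}. The crossover computed numerically in that work is the law of their sum, both terms being evaluated with the same $S$.

\section{Gaussian scatterers of finite size}

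A Cauchy ensemble must be readjusted whenever $E_F$ changes, and its level density has no edge. We now take the fixed Gaussian ensemble of density proportional to $e^{-\beta M\tr H^2/4}$, whose limiting spectrum is the band $[-2,2]$. By Eqs.~(\ref{VZR})--(\ref{Q}), it suffices to find the law of $(Z,R)$.

Write $\Delta(\xi)=\prod_{a<a'}(\xi_a-\xi_{a'})$, and let $\av{\cdot}_\xi$ be the average over $\xi\in\mathbb R^m$ with the weight $|\Delta(\xi)|^{4/\beta}e^{-M\sum_a\xi_a^2/2}$.

\begin{theorem}\label{th2}
Let $H$ be Gaussian, $M\geq2N$, $m=\beta N$ even and $E$ real. On $0<R<1$, the pair $(Z,R)$ has the density
\begin{align}
p_M(Z,R)={}&c_M(\det R)^{m/2}\det(1-R)^{\beta n/2-d}\,
e^{-\frac{\beta M}4\tr[E^2+(E-Z)^2-(E-\Omega)^2]}\nonumber\\
&\times\Big\langle\prod_{a=1}^m(E+i\xi_a)^{M-2N}\det(E+i\xi_a-\Omega)\Big\rangle_\xi ,
\label{finite}
\end{align}
where $\Omega=(1-R)^{1/2}Z(1-R)^{1/2}$ and, with $b=\beta M/2$,
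\[
c_M=2^{-N/2}(b/\pi)^{Nd/2}\,b^{\beta nN/2}/\gamma(\beta n/2).
\]
\end{theorem}

The derivation is given in Appendix~\ref{appA}.

\section{Universal distributions at the Tracy-Widom edge}

We call $H$ a \emph{Wigner scatterer} if its real coordinates $h_\nu$ satisfy the following conditions. (These coordinates are the diagonal entries and the real and, for $\beta=2$, imaginary parts of the entries above the diagonal.) They are independent and centered. Their variance is $1/(\beta M)$ off the diagonal and $v_0/M$ on it, with $v_0>0$ fixed. Finally, $\Pr(\sqrt M|h_\nu|>s)\leq\vartheta^{-1}e^{-s^\vartheta}$ for a fixed $\vartheta>0$ and all $s>0$. The Gaussian ensembles and the symmetric matrices of random signs $\pm M^{-1/2}$ are examples.

For fixed real $x$, the edge variables $z$ and $r$ are defined by
\begin{equation}
\epsilon=M^{-1/3},\qquad E=2+\epsilon^2x,\qquad Z=1+\epsilon z,\qquad R=\epsilon r .
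\label{scaling}
\end{equation}
Let $\phi(y)=y^3/3-xy$. For even $m$ and a self-adjoint $N\times N$ matrix $w$, put
\begin{equation}
{\cal A}_x(w)=\int_{\mathbb R^m}|\Delta(u)|^{4/\beta}\prod_{a=1}^me^{\phi(y_a)}\det(y_a-w)\,\frac{du_a}{2\pi},\qquad y_a=1+iu_a .
\label{airy}
\end{equation}
Multivariate Airy integrals of this kind arise as limits of averaged characteristic polynomials~\cite{des,dl}.

\begin{theorem}\label{th3}
Let $H$ be a Wigner scatterer, and fix $N$ and $x$. As $M\to\infty$, $(z,r)$ converges in law to a limit which depends only on $\beta$, $N$ and $x$.

(a) If $m=\beta N$ is even, the limit has, on $r>0$, the density
\begin{equation}
p_x(z,r)={\cal C}\,(\det r)^{m/2}\exp\Big\{-\frac\beta2\tr[\phi(z)-\phi(z-r)]\Big\}\,{\cal A}_x(z-r),
\label{edge}
\end{equation}
where
\begin{equation}
{\cal C}=2^{-N}\Big(\frac\beta{2\pi}\Big)^{Nd}(2\pi)^{m/2}\prod_{a=1}^m\frac{(2/\beta)!}{(2a/\beta)!}.
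\label{const}
\end{equation}
For Gaussian $H$, this convergence holds in total variation.

(b) If $\beta=1$ and $N$ is odd, the limiting matrices $z$ and $r^{-1}$ are the upper left $N\times N$ corners of the limiting matrices $z$ and $r^{-1}$ for $N+1$ leads.

(c) If $x=-k^2$ with $k>0$, then $\pi\alpha\to k^3$. The pair $(S,q)$ and, for $N=2$, the thermopower converge in law to the expressions (\ref{cross}) and (\ref{crosssigma}), now with
\begin{equation}
e^{i\Theta}=\frac{k+iz}{k-iz},\qquad W=(k^2+z^2)^{1/2}\,r\,(k^2+z^2)^{1/2}.
\label{dict}
\end{equation}
\end{theorem}

Parts (a) and (b) are proved in Appendices~\ref{appB}--\ref{appD}. For discrete entries, the inverses in Eq.~(\ref{VZR}) exist with a probability tending to one, as is also shown there. Part (c) follows by inserting $\Gamma\sim\epsilon k$ and $V^\dagger V=(\epsilon r)^{-1}-1$ in Eqs.~(\ref{SK}) and (\ref{Q}). The map (\ref{sigma}) is almost surely continuous at the limit, because $z$ has a density.

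The integral (\ref{airy}) can be done. Let $h(x)=\det(-\partial_x-w)\Ai(x)$, the derivatives being taken at fixed $w$. Since $\Ai(x)=\int e^{\phi(1+iu)}du/2\pi$, each power of $y_a$ acts as $-\partial_x$. For $\beta=2$, Andr\'eief's identity gives
\begin{equation}
{\cal A}_x(w)=(-1)^N(2N)!\,\det\big[h^{(i+j)}(x)\big]_{i,j=0}^{2N-1}.
\end{equation}
For $\beta=1$ and $N=2$, the geometry of Ref.~\onlinecite{afpm}, expanding $(y_1-y_2)^4$ gives
\begin{equation}
p_x(z,r)=\frac{\det r}{96\pi^2}\,e^{-\frac12\tr[\phi(z)-\phi(w)]}\,\big(hh''''-4h'h'''+3h''^2\big),
\label{two}
\end{equation}
with $w=z-r$ and $h=(x+\det w)\Ai(x)+(\tr w)\Ai'(x)$.

\section{Comparison of the two crossovers}

Both crossovers have the form (\ref{cross}). They differ by the law of $(\Theta,W)$.

\begin{theorem}\label{th4}
Fix $\beta\in\{1,2\}$ and $N$, and consider the limit law of $(S,q)$ in Theorem~\ref{th3}(c).

(a) For every $\alpha\in(0,\infty)$, it differs from the Cauchy crossover law with the same $\alpha$.

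(b) As $\alpha\to0$, $S\to-1$ in probability and, for $N=2$, $2\pi\alpha\sigma\to-1$ in probability.

(c) As $\alpha\to\infty$, it converges to the bulk law, in which $S$ is circular and $q^{-1}$ is an independent matrix of density (\ref{laguerre}).
\end{theorem}

To prove (a), note that Eqs.~(\ref{cross}) and (\ref{dict}) express $r$ as a function of $(S,q)$. In the Cauchy crossover, $r$ is a Wishart matrix conditionally on $S$, so that $\langle e^{c\tr r^3}\rangle=\infty$ for every $c>0$. Under the density (\ref{edge}), this average is finite for $c=\beta/96$, by the bound (\ref{dom}) below. It remains finite in the case of Theorem~\ref{th3}(b), since taking a corner of $r^{-1}$ decreases $\tr r^3$ by interlacing.

To prove (b), note that $p_x$ is pointwise continuous in $x$. By Scheff\'e's lemma, $(z,r)$ has a limit law as $k\to0$. Under this law $z$ is almost surely invertible and, for $N=2$, $(z^{-1})_{12}\neq0$. With $Y=(k-iz)^{-1}$, Eq.~(\ref{dict}) gives $S=-1+2kY\to-1$ and
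\[
k\,\sigma[S,W^{-1}]=-\Im\frac{(Yr^{-1}Y)_{12}}{Y_{12}},
\]
which is bounded in probability. Multiplying Eq.~(\ref{crosssigma}) by $2\pi\alpha=2k^3$ gives the claim. For a Cauchy scatterer, $2\pi\alpha\sigma$ tends instead to $\frac12\Re\tr S$ with $S$ circular, which is symmetric around zero.

Part (c) is proved in Appendix~\ref{appE}.

\section{Summary and conclusions}

For $\beta=1,2$, the time-delay matrix of a tuned Cauchy scatterer is that of the minimal scatterer plus a positive matrix independent of $S$. This gives the exact law at every size, and establishes the one-parameter crossover proposed in Ref.~\onlinecite{afpm}. Wigner scatterers matched to the band give a second crossover on the same energy scale. It is explicit and independent of the distribution of the entries. The two can be told apart by the sign of the thermopower close to the edge. We have not treated the symplectic class, charging effects or finite temperatures. The last would require the joint law of $S$ at several energies.

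\appendix

\section{Density of $(Z,R)$ at finite size}
\label{appA}

Let $P$ be the $M\times N$ matrix formed by the first $N$ basis vectors, $B=E-H_{22}$ and $L=\binom{-V^\dagger}{1}$. Equation~(\ref{VZR}) is equivalent to
\[
E-H=PZP^\dagger+LBL^\dagger .
\]
Since $H_{21}=BV$, one has $dH=|\det B|^m\,dZ\,dV\,dB$. Introduce the isometry $J=L(1+VV^\dagger)^{-1/2}$ and the matrix $A=(1+VV^\dagger)^{1/2}B(1+VV^\dagger)^{1/2}$. Then
\begin{equation}
H=F-JAJ^\dagger,\qquad F=E-PZP^\dagger,\qquad dH=(\det R)^{m+d_n}|\det A|^m\,dZ\,dV\,dA .
\label{change}
\end{equation}
With $D=J^\dagger FJ$, completing the square gives
\[
\tr H^2=\tr F^2-\tr D^2+\tr(A-D)^2 .
\]
Since $P^\dagger JJ^\dagger P=1-R$, we can write $J^\dagger P=O(1-R)^{1/2}$ with $O$ an $n\times N$ isometry. Thus $D=E-O\Omega O^\dagger$. Its eigenvalues $D_j$ are those of $E-\Omega$, together with $E$ repeated $M-2N$ times. In particular,
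\[
\tr F^2-\tr D^2=\tr[E^2+(E-Z)^2-(E-\Omega)^2],
\]
the last trace being $N$-dimensional.

Let ${\cal N}_l=2^{l/2}(\pi/b)^{ld_l/2}$ be the integral of $e^{-\beta M\tr Y^2/4}$ over self-adjoint $l\times l$ matrices $Y$. The integral over $A$ equals ${\cal N}_n\av{|\det(D+Y)|^m}_Y$, where $Y$ is an $n\times n$ matrix with this weight. As $m$ is even, the modulus can be dropped. The duality of Ref.~\onlinecite{des} (Propositions 1 and 7, with zero source and rescaled variables) states that
\begin{equation}
\av{\det(D+Y)^m}_Y=\Big\langle\prod_{a=1}^m\prod_{j=1}^n(D_j+i\xi_a)\Big\rangle_\xi .
\end{equation}
This is the last factor of Eq.~(\ref{finite}).

The integrand now depends on $V$ only through $V^\dagger V=R^{-1}-1$, and the image of $dV$ is
\[
\frac{\pi^{\beta nN/2}}{\gamma(\beta n/2)}\det(1-R)^{\beta n/2-d}(\det R)^{-\beta n/2-d}\,dR .
\]
With Eq.~(\ref{change}), the total power of $\det R$ is $m+d_n-\beta n/2-d=m/2$. The constant is $\pi^{\beta nN/2}{\cal N}_n/[\gamma(\beta n/2){\cal N}_M]=c_M$. This proves Theorem~\ref{th2}.

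\section{Resolvent estimates near the edge}
\label{appB}

We write $Y\prec Y'$ if $\Pr(|Y|>M^{\delta}Y')=O(M^{-s})$ for all $\delta,s>0$. Two published results on Wigner scatterers are needed. Both are stated in the references for variances whose row sums equal $1$, which is achieved here by a harmless rescaling of $H$ by $1+O(1/M)$.

The first is the isotropic local law (Ref.~\onlinecite{iso}, Theorem 2.12). Let $\varrho$ be the semicircle density on $[-2,2]$, $g_0(\zeta)=\int\varrho(\lambda)d\lambda/(\zeta-\lambda)$ and $G(\zeta)=(\zeta-H)^{-1}$. Uniformly in deterministic unit vectors $e,e'$ and in bounded $\zeta$ with $\Im\zeta\geq M^{-9/10}$,
\begin{equation}
e^\dagger[G(\zeta)-g_0(\zeta)]e'\prec\sqrt{\frac{|\Im g_0(\zeta)|}{M\Im\zeta}}+\frac1{M\Im\zeta}.
\label{local}
\end{equation}
For fixed $\chi$ with $\Im\chi>0$, one has $g_0(2+\epsilon^2\chi)=1+O(\epsilon)$, and hence
\begin{equation}
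e^\dagger[G(2+\epsilon^2\chi)-1]e'\prec\epsilon .
\label{localedge}
\end{equation}

The second is edge universality~\cite{eyy,bey}. Write the eigenvalues of $H$ as $2+\epsilon^2a_j$. Any fixed number of the largest $a_j$ converge jointly to the largest points of the Airy process of index $\beta$. This process is locally finite and has a continuous one-point density~\cite{forrester}. Therefore the event ${\cal G}_\delta=\{\min_j|a_j-x|\geq\delta\}$ satisfies
\begin{equation}
\lim_{\delta\to0}\,\liminf_{M\to\infty}\Pr({\cal G}_\delta)=1 .
\label{gap}
\end{equation}

With $\psi_j$ the normalized eigenvectors, define
\begin{equation}
X(\chi)=\frac{1-P^\dagger G(2+\epsilon^2\chi)P}{\epsilon}=\frac1\epsilon+\sum_j\frac{\Pi_j}{a_j-\chi},\qquad
\Pi_j=MP^\dagger\psi_j\psi_j^\dagger P\geq0 .
\end{equation}
From $Z^{-1}=1-\epsilon X(x)$ one gets
\begin{equation}
z=ZX(x),\qquad r^{-1}=ZX'(x)Z .
\label{zX}
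\end{equation}
If either pair $(z,r^{-1})$ or $(X(x),X'(x))$ converges in law, then $Z\to1$ in probability and the other pair has the same limit. Note that $E-H_{22}$ is invertible whenever $E-H$ and $1-\epsilon X(x)$ are.

For a matrix $X$, write $X=\Re X+i\Im X$ with both parts self-adjoint, and put
\[
I=\tr\Im X(x+i)=\sum_j\frac{\tr\Pi_j}{1+(a_j-x)^2}\leq\tr X'(x).
\]
For $0<\delta,\eta\leq1$, one has on ${\cal G}_\delta$
\begin{equation}
\|X(x)-\Re X(x+i\eta)\|+\|X'(x)-\eta^{-1}\Im X(x+i\eta)\|\leq4\eta^2\delta^{-4}I .
\label{realaxis}
\end{equation}
Indeed, the $j$th terms of the two differences have norms at most $\eta^2|a_j-x|^{-3}\tr\Pi_j$ and $\eta^2|a_j-x|^{-4}\tr\Pi_j$.

Let us deduce that
\begin{equation}
\Pr({\cal E}_M)\to1,\qquad{\cal E}_M=\{\tfrac12\leq Z\leq2,\ R\leq\tfrac12\}.
\label{event}
\end{equation}
By Eq.~(\ref{localedge}), $\|X(x+i)\|\prec1$. Equation~(\ref{gap}) and Eq.~(\ref{realaxis}) with $\eta=1$ then give $\epsilon X(x)\to0$, hence $Z\to1$, in probability. Next, $R^{-1}=ZP^\dagger G(E)^2PZ$, and for each fixed $\eta>0$,
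\[
P^\dagger G(E)^2P\geq-\frac1\eta\Im P^\dagger G(E+i\eta)P\longrightarrow\int\frac{\varrho(\lambda)\,d\lambda}{(2-\lambda)^2+\eta^2}
\]
in probability, by Eq.~(\ref{local}). The integral diverges as $\eta\to0$. Thus $R\to0$ in probability, which proves Eq.~(\ref{event}).

\section{Edge limit of the Gaussian density}
\label{appC}

We take $H$ Gaussian and, until the last paragraph, $m$ even. Constants $c$ depend only on $\beta$, $N$ and $x$.

\subsection{Pointwise limit}

Let $f(s)=(E-s)^2/2+\ln s$ and $\phi_M(y)=M[f(1+\epsilon y)-f(1)]$. Then $\phi_M(0)=0$ and
\begin{equation}
\phi_M'(y)=\frac{y^2}{1+\epsilon y}-x,
\label{phiM}
\end{equation}
so that $\phi_M\to\phi$ locally uniformly.

In Eq.~(\ref{finite}), we shift all the $\xi_a$ by the same imaginary amount, so that $E+i\xi_a=1+\epsilon y_a$ with $y_a=1+iu_a$. This is a contour shift in the single variable $\sum_a\xi_a$, on which $\Delta(\xi)$ does not depend. Writing $\Omega=1+\epsilon w$, we are led to
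\[
{\cal A}_{x,M}(w)=\int|\Delta(u)|^{4/\beta}\prod_{a=1}^m\frac{e^{\phi_M(y_a)}\det(y_a-w)}{(1+\epsilon y_a)^{2N}}\,\frac{du_a}{2\pi}.
\]
One has $|1+\epsilon y_a|\geq1$ and, since $\epsilon\leq1$,
\[
\Re\phi_M(1+iu)-\phi_M(1)=\frac M2\Big[-\epsilon^2u^2+\ln\Big(1+\frac{\epsilon^2u^2}{(1+\epsilon)^2}\Big)\Big]\leq-\frac38u^2 .
\]
Hence ${\cal A}_{x,M}\to{\cal A}_x$ locally uniformly by dominated convergence, and
\begin{equation}
|{\cal A}_{x,M}(w)|\leq c\det(1+w^2)^{m/2}.
\label{Abound}
\end{equation}

The weight defining $\av{\cdot}_\xi$ has the total mass (Mehta's integral~\cite{forrester})
\[
M^{-\mu/2}(2\pi)^{m/2}\prod_{a=1}^m\frac{(2a/\beta)!}{(2/\beta)!},\qquad\mu=m+2N(m-1).
\]
For $Z>0$, we also use $\det(1-R)=\det\Omega/\det Z$. The density of $(z,r)$ is then exactly
\begin{equation}
{\cal C}_M\,\frac{(\det r)^{m/2}}{\det(1-\epsilon r)^{m/2+d}}\;e^{-\frac\beta2\tr[\phi_M(z)-\phi_M(w)]}\,{\cal A}_{x,M}(w),
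\label{scaled}
\end{equation}
with
\[
{\cal C}_M=c_M\,\epsilon^{2Nd+3mN/2-\mu/2}\,e^{mM[(E-1)^2/2-E^2/4]}\,(2\pi)^{m/2}\prod_{a=1}^m\frac{(2/\beta)!}{(2a/\beta)!}.
\]
The power of $\epsilon$ equals $3Nd$, and the exponential equals $e^{-mM/2+m\epsilon x^2/4}$. Stirling's formula gives $c_M\sim2^{-N}(b/\pi)^{Nd}e^{mM/2}$. Thus ${\cal C}_M\to{\cal C}$. Since $w\to z-r$ at fixed $(z,r)$, the density (\ref{scaled}) converges pointwise to $p_x$.

\subsection{Normalization of the limit}

Let us work on ${\cal E}_M$, with the variables $\rho=Z^{1/2}rZ^{1/2}$ and $v=z-\rho/2$. The Jacobian of this change is $(\det Z)^d$. It is bounded above and below, and tends pointwise to $1$.

The matrix $\Omega$ has the same spectrum as $Z^{1/2}(1-R)Z^{1/2}$, so $w$ has the same spectrum as $z-\rho$. The ordered eigenvalues therefore satisfy $w_j\leq z_j$, and $0<1+\epsilon y\leq2$ on each interval $[w_j,z_j]$. Integrating Eq.~(\ref{phiM}) over these intervals gives
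\[
\tr[\phi_M(z)-\phi_M(w)]\geq\tfrac16\tr[z^3-(z-\rho)^3]-x\tr\rho
=\tr\big[\tfrac12v^2\rho+\tfrac1{24}\rho^3-x\rho\big].
\]
Weyl's inequality $|w_j-v_j|\leq\|\rho\|/2$ gives
\begin{equation}
\det(1+w^2)\leq(1+\|\rho\|)^{2N}\det(1+v^2).
\label{weyl}
\end{equation}
We combine these bounds with Eq.~(\ref{Abound}), using half of the cubic term to absorb the linear terms and the power of $1+\|\rho\|$. On ${\cal E}_M$, the density of $(v,\rho)$ is at most
\begin{equation}
c\,(\det\rho)^{m/2}\det(1+v^2)^{m/2}\exp\Big\{-\frac\beta4\tr[(1+v^2)\rho]-\frac\beta{96}\tr\rho^3\Big\}.
\label{dom}
\end{equation}
This function is integrable even without its cubic term, since by Eq.~(\ref{wishart}) the integral over $\rho$ is then proportional to $\det(1+v^2)^{-d}$.

Each fixed $(v,\rho)$ with $\rho>0$ lies in ${\cal E}_M$ for large $M$, and $r\to\rho$ there. Dominated convergence and Eq.~(\ref{event}) give $\int p_x=\lim\Pr({\cal E}_M)=1$. By Scheff\'e's lemma, $(z,r)$ converges in total variation. The bound (\ref{dom}) passes to $p_x$, with $\rho=r$.

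Finally, the matrix $X(\chi)$ for $N$ leads is a corner of the one for $N+1$ leads. By Eq.~(\ref{zX}), the case of odd $m$ follows from the even one. Parts (a) and (b) of Theorem~\ref{th3} are thus proved for Gaussian $H$.

\section{Extension to Wigner scatterers}
\label{appD}

\subsection{Comparison at complex energy}

Fix $\chi$ with $\Im\chi>0$. Let $\Phi$ be a smooth bounded function of the real coordinates of $X(\chi)$, with bounded derivatives. Let $H^G$ be an independent Gaussian scatterer, and $H^\theta=H\cos\theta+H^G\sin\theta$ for $0\leq\theta\leq\pi/2$. We denote the coordinates of $H^\theta$ by $h_\nu$ and their $\theta$-derivatives by $\dot h_\nu$. We claim that, for every $\delta>0$ and uniformly in $\theta$,
\begin{equation}
\frac d{d\theta}\av\Phi=\sum_\nu\big\langle\dot h_\nu\,\partial_\nu\Phi\big\rangle=O(M^{-1/6+\delta}).
\label{compare}
\end{equation}

The estimate (\ref{localedge}) holds uniformly for $H^\theta$. Its entrywise form $G_{ij}-\delta_{ij}\prec\epsilon$ persists when one coordinate $h_\nu\prec M^{-1/2}$ is moved anywhere between $0$ and its value, by the resolvent identity. The deterministic bound $\|G\|\leq M^{2/3}/\Im\chi$ allows us to average such estimates, at the price of a factor $M^\delta$ which we omit below.

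Let $\nu$ belong to the entry $(i,j)$ with $i\leq j$, and let $J_\nu=\partial H^\theta/\partial h_\nu$. Then
\begin{equation}
\partial_\nu^lX=-l!\,\epsilon^{-1}P^\dagger G(J_\nu G)^lP ,\qquad l\geq1 .
\label{deriv}
\end{equation}
This is always $\prec\epsilon^{-1}$. If $j>N$, then $\partial_\nu X\prec1$, since each term contains an off-diagonal entry of $G$. If $i>N$, the first and last factors are off-diagonal, and $\partial_\nu^lX\prec\epsilon$.

The pairs $(h_\nu,\dot h_\nu)$ are independent and centered, and $\langle\dot h_\nu h_\nu\rangle=0$ off the diagonal. We expand $\partial_\nu\Phi$ around $h_\nu=0$. A diagonal coordinate then contributes at most $M^{-1}$ times a bound on $\partial_\nu^2\Phi$, and an off-diagonal one at most $M^{-3/2}$ times a bound on $\partial_\nu^3\Phi$. This settles four cases:
\[
\begin{array}{l|c|c|c}
\text{position}&\text{number}&\text{each term}&\text{total}\\ \hline
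i=j\leq N&O(1)&M^{-1}\epsilon^{-2}&M^{-1/3}\\
i=j>N&O(M)&M^{-1}\epsilon&M^{-1/3}\\
i<j\leq N&O(1)&M^{-3/2}\epsilon^{-3}&M^{-1/2}\\
i\leq N<j&O(M)&M^{-3/2}\epsilon^{-1}&M^{-1/6}
\end{array}
\]

For $N<i<j$, we expand one order further and use $\partial_\nu^4\Phi\prec\epsilon$, both for the remainder and to restore the value of $h_\nu$ in the third derivative:
\[
\big\langle\dot h_\nu\partial_\nu\Phi\big\rangle=\kappa_\nu\av{\partial_\nu^3\Phi}+O(M^{-2}\epsilon),\qquad
\kappa_\nu=\tfrac12\big\langle\dot h_\nu h_\nu^2\big\rangle=O(M^{-3/2}).
\]
These remainders sum to $O(\epsilon)$. In Eq.~(\ref{deriv}) with $l=3$, we replace the two inner resolvents by $1$ and use $J_\nu^3=J_\nu$. Denoting the differential of $\Phi$ by $d\Phi$, we get
\[
\partial_\nu^3\Phi+6\epsilon^{-1}d\Phi\big[P^\dagger GJ_\nu GP\big]\prec\epsilon^2 .
\]
These errors sum to $M^2M^{-3/2}\epsilon^2=M^{-1/6}$.

There remains $-6\epsilon^{-1}\langle d\Phi[P^\dagger G{\cal K}GP]\rangle$, where ${\cal K}=\sum_{\nu:\,N<i<j}\kappa_\nu J_\nu$. The matrix ${\cal K}$ is deterministic, its rows have norm $O(M^{-1})$, and its first $N$ rows and columns vanish. For $a,a'\leq N$, Eq.~(\ref{localedge}) thus gives $({\cal K}G)_{ia'}\prec\epsilon/M$ and
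\[
(G{\cal K}G)_{aa'}=\sum_{i>N}G_{ai}({\cal K}G)_{ia'}\prec\epsilon^2 .
\]
This last contribution is $O(\epsilon)$, and Eq.~(\ref{compare}) is proved.

\subsection{Return to real energy}

For $H^G$, the variable $I\leq\tr X'(x)$ is tight by Appendix~\ref{appC}. By Eq.~(\ref{compare}) with $\chi=x+i$, it is tight for $H$ too.

Let $\Psi$ be a smooth compactly supported function of two self-adjoint matrices. By Eqs.~(\ref{gap}) and (\ref{realaxis}), for both ensembles,
\[
\lim_{\eta\to0}\limsup_{M\to\infty}\Big\langle\big|\Psi\big(X(x),X'(x)\big)-\Psi\big(\Re X(x+i\eta),\eta^{-1}\Im X(x+i\eta)\big)\big|\Big\rangle=0 .
\]
At fixed $\eta$, the averages of the second term in the two ensembles differ by $o(1)$, by Eq.~(\ref{compare}). Hence $(X(x),X'(x))$ has the same limit for $H$ as for $H^G$. By Eq.~(\ref{zX}), so has $(z,r^{-1})$. The limiting $r^{-1}$ is positive definite, so $(z,r)$ converges as well. This completes the proof of Theorem~\ref{th3}.

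\section{Bulk limit of the edge distribution}
\label{appE}

Let $x=-k^2$ with $k\to\infty$, and suppose first that $m$ is even. Since $4/\beta$ is an even integer, the integrand of Eq.~(\ref{airy}) is entire in the $y_a$. Put $y_a=ks_a$, so that $\phi(y_a)=k^3(s_a^3/3+s_a)$. As for the Airy function, we deform each contour into the two steepest descent paths through $s=\pm i$. At these points the exponential has modulus one, and the saddles have a width $k^{-3/2}$.

Consider the term with $l$ variables on the path through $i$. Up to a power of $k$ common to all terms, it is of order at most
\[
(k^{-3/2})^{\,m+\frac2\beta[l(l-1)+(m-l)(m-l-1)]}.
\]
The exponent has a unique minimum, at $l=m/2$. For this value the oscillating phases cancel, and the local Gaussian integral is a nonzero multiple of a product of two Mehta integrals. We apply this to each coefficient of the polynomial $\prod_{a,j}(s_a-\omega_j)$ in the eigenvalues $\omega_j$ of a matrix $\omega$. For some $c_k\neq0$ independent of $\omega$, we obtain
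\begin{equation}
{\cal A}_{-k^2}(k\omega)=c_k\det(1+\omega^2)^{m/2}\,[1+o(1)].
\label{saddle}
\end{equation}
The error is uniform in $\omega$, because every monomial which occurs is bounded by $\det(1+\omega^2)^{m/2}$.

Now put $K=z/k$, $\rho=k^2r$ and $v=K-\rho/(2k^3)$. Then
\[
\tr[\phi(z)-\phi(z-r)]=\tr\big[(1+v^2)\rho+\rho^3/(12k^6)\big].
\]
By Eq.~(\ref{saddle}), the density of $(v,\rho)$, divided by a constant depending on $k$, converges pointwise to
\begin{equation}
(\det\rho)^{m/2}\det(1+v^2)^{m/2}\,e^{-\frac\beta2\tr[(1+v^2)\rho]}.
\label{bulk}
\end{equation}
The inequality (\ref{weyl}) holds for $\omega=v-\rho/(2k^3)$ in place of $w$. The convergence is therefore dominated by the function (\ref{dom}) without its cubic term, and the normalized laws converge. Moreover $K-v\to0$ in probability. In the variables $K$ and $W=(1+K^2)^{1/2}\rho(1+K^2)^{1/2}$, the weight (\ref{bulk}) becomes $\det(1+K^2)^{-d}$ times the density (\ref{laguerre}). This proves Theorem~\ref{th4}(c) for even $m$.

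For odd $m$, it suffices by Theorem~\ref{th3}(b) to check that the bulk laws of $(K,\rho^{-1})$ for $N$ and $N+1$ leads are related by taking corners. Consider a Cauchy scatterer at $E_F=2-\epsilon^2$, that is, at $k=1$. By Theorem~\ref{th1} and Eq.~(\ref{dict}), its pair $(z,r^{-1})$ converges to the bulk law of $(K,\rho^{-1})$, for any number of leads. By Eq.~(\ref{zX}), so does $(X(-1),X'(-1))$. The latter pairs for $N$ and $N+1$ leads are related by taking corners, which completes the proof.

\end{document}
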